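# A SHORT PROOF OF GLOBAL CONVERGENCE OF A MEMORYLESS SYMMETRIC RANK-ONE METHOD WITH RESTARTS

Claude

*Autonomous unpublished manuscript*

*Abstract* Nakayama, Narushima and Yabe (2018) proposed a memoryless symmetric rank-one method with spectral scaling and a restart test. They proved that $\liminf_{k\to\infty}\|g_k\|=0$ for the gradients $g_k$ under the Wolfe conditions, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof adapts the convergence theory of nonlinear conjugate gradient methods. We give a short proof that needs none of this theory. A single identity shows that the restart test and the lower bound on the scaling parameter confine the eigenvalues of the quasi-Newton matrices to an interval independent of the objective function. Under the same assumptions, this yields the stronger conclusion $\sum_k\|g_k\|^2<\infty$, with or without the nonnegative truncation required by the original proof.

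**Keywords**: Nonlinear programming, unconstrained optimization, memoryless quasi-Newton method, symmetric rank-one formula, global convergence

## 1. Introduction

The subject of this paper is the unconstrained problem

$$\min\ f(x), \tag{1.1}$$

with a continuously differentiable function $f:\boldsymbol{R}^n\to\boldsymbol{R}$. We write $g=\nabla f$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. A quasi-Newton method for (1.1) generates iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.2}$$

with step sizes $\alpha_k>0$ and symmetric matrices $H_k$. The memoryless methods, which go back to Shanno [12], build $H_k$ from the identity matrix $I$ and the latest differences

$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=g_k-g_{k-1},$$

so that no matrix has to be stored.

Moyi and Leong [8] analyzed a memoryless symmetric rank-one (SR1) method for uniformly convex functions. Nakayama, Narushima and Yabe [9] combined the SR1 formula with the spectral scaling secant condition of Cheng and Li [4] and with a restart test modeled on the usual SR1 safeguard [5]. They called the result the memoryless spectral scaling SR1 (SS-SR1) method. Their main theorem [9, Theorem 3.2] concerns possibly nonconvex functions whose initial level set is bounded and whose gradient is Lipschitz continuous near that set. It states that

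$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

if the step sizes satisfy the Wolfe conditions and a coefficient in the search direction is truncated at zero.

The proof in [9] follows the conjugate gradient analysis of Gilbert and Nocedal [7] and Dai and Liao [6]. It derives a recursive bound on $\|d_k\|$, verifies an analogue of Property $(*)$ of [7], and shows that the changes in $d_k/\|d_k\|$ are square summable. It then needs a lemma counting long steps and a final argument by contradiction, whose proofs are referred to [6, 7]. We know of no other proof of this theorem.

We replace all of these steps by one identity, (2.8) below. It shows that every eigenvalue of $H_k$ lies in a fixed interval $[1,\kappa]$, where $\kappa$ depends only on two parameters of the method. The Wolfe conditions then force $f$ to decrease by a fixed multiple of $\|g_k\|^2$ at every iteration. Under the assumptions of [9], we thus obtain $\sum_k\|g_k\|^2<\infty$, which implies (1.3), and the truncation becomes optional.

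The passage from bounded eigenvalues to convergence is the classical argument of Wolfe [13] and Zoutendijk [14]; see [10, Section 3.2]. We include it in full. Several other works are close to ours. Becker and Fadili [1] used essentially the same matrix, up to a scalar factor, and the same kind of test in a proximal method. Becker, Fadili and Ochs [2] proved linear convergence of that method under strong convexity. Berahas et al. [3] used the SR1 safeguard to bound the norms of sampled SR1 matrices in a trust-region method. Sakai and Iiduka [11] bounded $\|d_k\|$ by a multiple of $\|g_k\|$ for a memoryless Broyden family, but with $y_{k-1}$ replaced by a modified vector that enforces a uniform curvature condition. Our contribution is the observation that the method of [9], as it stands, already has an eigenvalue bound involving neither a convexity modulus nor a Lipschitz constant.

Section 2 describes the method and bounds the eigenvalues. Section 3 deduces convergence for uniformly convex functions and for general functions. The whole proof of the main theorem consists of Theorem 2.1, Lemma 3.1 and the summation in Theorem 3.2, and it uses no result from [9].

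## 2. The Method and Its Eigenvalue Bound

Fix $\rho,\mu\in(0,1)$. Let $k\ge1$ and suppose that $s_{k-1}^Ty_{k-1}>0$. The method chooses a scaling parameter

$$\gamma_{k-1}\ \ge\ \rho\,\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}, \tag{2.1}$$

sets $p_{k-1}=s_{k-1}-\gamma_{k-1}y_{k-1}$, and performs the test

$$p_{k-1}^Ty_{k-1}\ \ge\ \mu\|p_{k-1}\|\|y_{k-1}\|\ >\ 0. \tag{2.2}$$

The search direction is

$$d_k=\begin{cases}-g_k & \text{if } k=0 \text{ or (2.2) fails},\\ -g_k+\beta_kp_{k-1} & \text{otherwise},\end{cases} \tag{2.3}$$

where $\beta_k$ may be either of

$$\beta_k^N=-\frac{p_{k-1}^Tg_k}{\gamma_{k-1}p_{k-1}^Ty_{k-1}}\qquad\text{and}\qquad\beta_k^{N+}=\max\{0,\beta_k^N\}.$$

The step size satisfies the Wolfe conditions with constants $0<\delta<\sigma<1$:

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.5}$$

We refer to (2.1)–(2.5) as the SS-SR1 method. We assume throughout that $g_k\ne0$ for all $k$, since the method stops at a stationary point.

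This description contains the method of [9, Theorem 3.2]. There, $\beta_k=\beta_k^{N+}$, the inequality (2.1) is strict, and in addition $\gamma_{k-1}<s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}$. The last condition gives $p_{k-1}^Ty_{k-1}>0$, so the strict inequality in (2.2) is automatic and (2.2) is exactly the test of [9].

For either choice of $\beta_k$, we have $d_k=-H_kg_k$, where

$$H_k=I\qquad\text{or}\qquad H_k=I+\frac{p_{k-1}p_{k-1}^T}{\gamma_{k-1}p_{k-1}^Ty_{k-1}}, \tag{2.6}$$

and the second case occurs only when (2.2) holds. Truncating a negative $\beta_k^N$ simply selects $H_k=I$.

**Theorem 2.1.** *Let $k=0$, or let $s_{k-1}^Ty_{k-1}>0$ and (2.1) hold. Then all eigenvalues of $H_k$ lie in $[1,\kappa]$, where*

$$\kappa=1+\frac{1-\rho}{\rho\mu^2}.$$

*Consequently, the direction (2.3) satisfies*

$$\|g_k\|^2\le-g_k^Td_k\qquad\text{and}\qquad\|d_k\|^2\le\kappa\,(-g_k^Td_k). \tag{2.7}$$

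*Proof.* The eigenvalue bound is trivial if $H_k=I$. In the second case of (2.6), we drop the subscript $k-1$. Since $\gamma>0$ and $p^Ty>0$, the matrix $H_k-I$ is positive semidefinite of rank one. By $p=s-\gamma y$, its nonzero eigenvalue is

$$\frac{\|p\|^2}{\gamma p^Ty}=\frac{\|p\|^2\|y\|^2}{(p^Ty)^2}\cdot\frac{p^Ty}{\gamma y^Ty}=\frac{\|p\|^2\|y\|^2}{(p^Ty)^2}\left(\frac{s^Ty}{\gamma y^Ty}-1\right). \tag{2.8}$$

Both factors are positive. The first is at most $1/\mu^2$ by (2.2), and the second is at most $1/\rho-1$ by (2.1). Their product is therefore at most $\kappa-1$.

Each eigenvalue $\lambda$ of the symmetric matrix $H_k$ now satisfies $1\le\lambda$ and $\lambda^2\le\kappa\lambda$. Hence $g_k^Tg_k\le g_k^TH_kg_k$ and $g_k^TH_k^2g_k\le\kappa\,g_k^TH_kg_k$, which is (2.7). □

By (2.5) and (2.7), we have

$$y_k^Td_k\ge(1-\sigma)(-g_k^Td_k)>0. \tag{2.9}$$

Thus $s_k^Ty_k>0$, and by induction Theorem 2.1 applies at every iteration.

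The first inequality in (2.7) is the sufficient descent property found in [9]; the second is what shortens the proof. The estimate (3.9) of [9] applies the test (2.2) once and then calls on uniform convexity. In (2.8) the test is applied twice, and no property of $f$ is left to estimate.

## 3. Global Convergence of the Method

We work under the two assumptions of [9].

**Assumption 3.1.** *The set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.*

**Assumption 3.2.** *There are an open convex set $\mathcal N\supset\mathcal L$ and a constant $L>0$ such that*

$$\|g(u)-g(v)\|\le L\|u-v\|\quad\text{for all }u,v\in\mathcal N. \tag{3.1}$$

Both convergence theorems rest on the following lemma.

**Lemma 3.1.** *Under Assumption 3.2, the SS-SR1 method satisfies*

$$f(x_k)-f(x_{k+1})\ge C\|g_k\|^2\quad\text{for all }k\ge0,\qquad\text{where }\ C=\frac{\delta(1-\sigma)}{L\kappa}. \tag{3.2}$$

*Proof.* By (2.4) and (2.7), the values $f(x_k)$ decrease, so all iterates lie in $\mathcal L$. Using (2.9), (3.1) and (2.7) in turn, we get

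$$(1-\sigma)(-g_k^Td_k)\le y_k^Td_k\le L\alpha_k\|d_k\|^2\le L\kappa\alpha_k(-g_k^Td_k).$$

Hence $\alpha_k\ge(1-\sigma)/(L\kappa)$. Substituting this bound and $-g_k^Td_k\ge\|g_k\|^2$ into (2.4) gives (3.2). □

### 3.1. Convergence for uniformly convex functions

This subsection is not needed for the main theorem. Suppose that, for some $m>0$,

$$(g(u)-g(v))^T(u-v)\ge m\|u-v\|^2\quad\text{for all }u,v\in\boldsymbol{R}^n. \tag{3.3}$$

The next result contains [9, Theorem 3.1]. It also gives the $R$-linear rate mentioned after that theorem, without the bound on the step sizes assumed there.

**Theorem 3.1.** *Let (3.3) and Assumption 3.2 hold, and let $x^*$ be the minimizer of $f$. Then the SS-SR1 method satisfies*

$$\frac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le(1-2mC)^k\bigl(f(x_0)-f(x^*)\bigr), \tag{3.4}$$

*with $0<1-2mC<1$. In particular, $x_k\to x^*$ and $g_k\to0$.*

*Proof.* We have $m\le L$, $\kappa\ge1$ and $\delta(1-\sigma)<\sigma(1-\sigma)\le1/4$, so $0<2mC<1$. Integrating (3.3) along a segment yields

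$$f(v)\ge f(u)+g(u)^T(v-u)+\frac m2\|v-u\|^2.$$

The choice $(u,v)=(x^*,x_k)$ gives the first inequality in (3.4). Taking $u=x_k$ and minimizing both sides over $v$ gives $\|g_k\|^2\ge2m(f(x_k)-f(x^*))$. By (3.2), the gap $f(x_k)-f(x^*)$ is therefore multiplied by at most $1-2mC$ at each iteration. □

### 3.2. Convergence for general functions

We now prove [9, Theorem 3.2] in a stronger form.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and put $f^*=\inf_{x\in\mathcal L}f(x)$. Then the SS-SR1 method (2.1)–(2.5), with either choice of $\beta_k$, satisfies*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{f(x_0)-f^*}{C}<\infty. \tag{3.5}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$, and (1.3) holds.*

*Proof.* The set $\mathcal L$ is closed and bounded, so $f^*$ is finite. Summing (3.2) gives, for every $K\ge1$,

$$C\sum_{k=0}^{K-1}\|g_k\|^2\le f(x_0)-f(x_K)\le f(x_0)-f^*.$$

Letting $K\to\infty$ proves (3.5). □

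Assumption 3.1 entered only through $f^*>-\infty$, so it can be replaced by that condition. The estimate (3.5) also gives

$$\min_{0\le k<K}\|g_k\|\le\sqrt{\frac{f(x_0)-f^*}{CK}}.$$

For a small threshold such as $\mu=10^{-6}$, used in the experiments of [9], the constant $\kappa$ is very large. This rate and (3.4) are then mainly of qualitative interest.

Finally, we recover [9, Corollary 3.1], which treats the parameter used by Moyi and Leong [8].

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold. Consider (2.2)–(2.5) with*

$$\gamma_{k-1}=\frac cb-\sqrt{\left(\frac cb\right)^2-\frac ca},\qquad a=y_{k-1}^Ty_{k-1},\quad b=s_{k-1}^Ty_{k-1},\quad c=s_{k-1}^Ts_{k-1}.$$

*Then (3.5) holds with $\kappa=1+1/\mu^2$, and hence $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Whenever $b>0$, the square root is real because $b^2\le ac$, and it is at most $c/b$. Therefore

$$\gamma_{k-1}=\frac{c/a}{c/b+\sqrt{(c/b)^2-c/a}}\ge\frac{b}{2a}.$$

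This is (2.1) with $\rho=1/2$, so Theorem 3.2 applies. □

If $s_{k-1}$ and $y_{k-1}$ are parallel, this parameter gives $p_{k-1}=0$. The test (2.2) then fails and the method restarts, in agreement with the treatment of this case in the appendix of [9].

## 4. Conclusion

The restart test and the lower bound on the scaling parameter keep the eigenvalues of the memoryless SS-SR1 matrices in the interval $[1,\,1+(1-\rho)/(\rho\mu^2)]$. With the Wolfe conditions, a bounded initial level set and a Lipschitz continuous gradient near that set, this fact gives the convergence theorem of Nakayama, Narushima and Yabe in a few lines. It also strengthens the conclusion to $\sum_k\|g_k\|^2<\infty$ and makes the truncation of $\beta_k^N$ unnecessary. Our argument needs $\mu>0$, as does the original one, and it does not decide whether the method converges without the restart test.

## References

[1] S. Becker and M.J. Fadili: A quasi-Newton proximal splitting method. *Advances in Neural Information Processing Systems*, **25** (2012); arXiv:1206.1156.

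[2] S. Becker, J. Fadili, and P. Ochs: On quasi-Newton forward-backward splitting: Proximal calculus and convergence. *SIAM Journal on Optimization*, **29** (2019); arXiv:1801.08691.

[3] A.S. Berahas, M. Jahani, P. Richtárik, and M. Takáč: Quasi-Newton methods for machine learning: Forget the past, just sample. arXiv:1901.09997 (2019).

[4] W.Y. Cheng and D.H. Li: Spectral scaling BFGS method. *Journal of Optimization Theory and Applications*, **146** (2010), 305–319.

[5] A.R. Conn, N.I.M. Gould, and Ph.L. Toint: Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Mathematical Programming*, **50** (1991), 177–195.

[6] Y.H. Dai and L.Z. Liao: New conjugacy conditions and related nonlinear conjugate gradient methods. *Applied Mathematics and Optimization*, **43** (2001), 87–101.

[7] J.C. Gilbert and J. Nocedal: Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, **2** (1992), 21–42.

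[8] A.U. Moyi and W.J. Leong: A sufficient descent three-term conjugate gradient method via symmetric rank-one update for large-scale optimization. *Optimization*, **65** (2016), 121–143.

[9] S. Nakayama, Y. Narushima, and H. Yabe: A memoryless symmetric rank-one method with sufficient descent property for unconstrained optimization. *Journal of the Operations Research Society of Japan*, **61** (2018), 53–70.

[10] J. Nocedal and S.J. Wright: *Numerical Optimization (Second edition)* (Springer, New York, 2006).

[11] H. Sakai and H. Iiduka: Modified memoryless spectral-scaling Broyden family on Riemannian manifolds. arXiv:2307.08986 (2023).

[12] D.F. Shanno: Conjugate gradient methods with inexact searches. *Mathematics of Operations Research*, **3** (1978), 244–256.

[13] P. Wolfe: Convergence conditions for ascent methods. *SIAM Review*, **11** (1969), 226–235.

[14] G. Zoutendijk: Nonlinear programming, computational methods. In J. Abadie (ed.): *Integer and Nonlinear Programming* (North-Holland, Amsterdam, 1970), 37–86.
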